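# A SHORT PROOF OF THE TRAUB–WOŹNIAKOWSKI THEOREM ON THE MINIMAL RESIDUAL ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Traub and Woźniakowski proved that, on an orthogonally invariant class of nonsingular matrices, no algorithm using only $b, Ab,\dots,A^kb$ can guarantee a prescribed residual for $Ax=b$ more than one step before the minimal residual algorithm does. They also showed that one step can be gained. We give a simpler proof of both assertions. The first is reduced to the sign of one inner product. The second follows from matrices with $A^2=I$.

## TABLE OF CONTENTS

1. Introduction
2. Basic Concepts
3. Minimal Residual Algorithm
4. Optimality of the MR Algorithm
5. Generalized Criteria
6. Comparison with Earlier Proofs
7. Open Problems

## 1. INTRODUCTION

A large system $Ax=b$ is often solved approximately from the vectors $b, Ab,\dots,A^kb$, which cost $k$ multiplications by $A$. The minimal residual algorithm, or mr algorithm, returns the combination of $b,\dots,A^{k-1}b$ with the smallest residual. A competing algorithm may return any function of these data, and may exploit the knowledge that $A$ lies in a class $F$. Its answer must be accurate for all matrices of $F$ that fit the data.

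The main theorem of Traub and Woźniakowski [80, Theorem 4.1], published in Traub and Woźniakowski [84], concerns orthogonally invariant classes $F$. It says that for every $A\in F$ the best competitor saves either no step or one step over the mr algorithm, and that both cases occur.

Their proof takes the answer of a competitor and splits it into two orthogonal parts. It conjugates $A$ by a reflection built from the second part, and averages two residuals to bound the residual of the first part. The simplest earlier proof known to us, that of Parlett [92, Section 4.5], is a streamlined version of this argument.

We keep their idea of conjugating $A$ by a reflection which fixes the data, but we obtain the reflection from the mr algorithm itself. Suppose that its residual $r$ after $k+1$ steps is still too large, and let $w=A^Tr$. Then $w$ is orthogonal to the data of the first $k$ steps, and every acceptable answer for $A$ satisfies $(w,x)>0$. Reflection along $w$ gives a matrix with the same data whose acceptable answers satisfy $(w,x)<0$. Hence $k$ steps are not enough for any algorithm.

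As in the original theorem, the vectors to be multiplied by $A$ are prescribed. Their free choice is a separate question. See Chou [87], who builds on Nemirovsky and Yudin [83], and, for randomized algorithms, Dereziński, Epperly and Meyer [26] and Shamir [26]. We use no result from any of the papers cited.

Sections 2 and 3 contain the definitions, and Section 4 contains the whole proof. In Section 5 the same argument gives the lower bound of Traub and Woźniakowski for other error criteria. Section 6 compares the proofs, and Section 7 lists two questions.

## 2. BASIC CONCEPTS

The definitions in this section are those of Traub and Woźniakowski [80]. Fix a class $F$ of real nonsingular $n\times n$ matrices, a vector $b\in\mathbb R^n$ of Euclidean norm one, and $\varepsilon\in(0,1]$. A vector $x$ is an *$\varepsilon$-approximation for $A$* if

$$\|b-Ax\|<\varepsilon. \tag{2.1}$$

For $k=1,2,\dots$, the *information* after $k$ steps and the set of matrices sharing it are

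$$N_k(A,b)=[b,Ab,\dots,A^kb],\qquad V_k(A)=\{B\in F: N_k(B,b)=N_k(A,b)\}.$$

An *algorithm* $\phi=\{\phi_k\}$ is any sequence of maps which assign a vector $\phi_k(N_k(A,b))\in\mathbb R^n$ to the information. Its *matrix index* $k(\phi,A)$ is the least $k$ for which this vector is an $\varepsilon$-approximation for every $B\in V_k(A)$. The index is infinite if there is no such $k$. The *optimal matrix index* is

$$k(A)=\min_\phi k(\phi,A).$$

For $w\ne0$, the reflection along $w$ is

$$H_w=I-2ww^T/\|w\|^2 .$$

It is symmetric and orthogonal, sends $w$ to $-w$, and fixes every vector orthogonal to $w$. The class $F$ is *orthogonally invariant* if

$$H_wAH_w\in F\qquad\text{for all } A\in F \text{ and all } w\neq0. \tag{2.2}$$

## 3. MINIMAL RESIDUAL ALGORITHM

Let $c_1Ab+\dots+c_kA^kb$ be the orthogonal projection of $b$ onto the span of $Ab,\dots,A^kb$. Such coefficients can be found from $N_k(A,b)$. The answer of the mr algorithm $\phi^{mr}$ and its residual are

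$$x_k=c_1b+\dots+c_kA^{k-1}b,\qquad r_k=b-Ax_k .$$

Since $Ax_k$ is the projection and $A$ is nonsingular, $x_k$ does not depend on the choice of coefficients. The definition of the projection gives

$$(r_k,A^ib)=0\quad(1\le i\le k),\qquad\text{and hence}\qquad (r_k,b)=\|r_k\|^2. \tag{3.1}$$

For $B\in V_k(A)$ we have $Bx_k=\sum c_iB^ib=Ax_k$. Therefore

$$k(\phi^{mr},A)=\min\{k\ge1:\|r_k\|<\varepsilon\}. \tag{3.2}$$

This number is finite, because $r_n=0$ by the Cayley–Hamilton theorem.

## 4. OPTIMALITY OF THE MR ALGORITHM

**Theorem 4.1** (Traub and Woźniakowski)

(i) Let $F$ be orthogonally invariant. For every $A\in F$,

$$k(A)=k(\phi^{mr},A)+a\qquad\text{with } a\in\{0,-1\}.$$

(ii) For every $n\ge2$, every unit vector $b$ and every $\varepsilon\in(0,1]$, there is an orthogonally invariant class in which both values of $a$ occur.

**Proof**

(i) By definition $k(A)\le k(\phi^{mr},A)$. Let $1\le k\le k(\phi^{mr},A)-2$. It suffices to find $B\in V_k(A)$ which has no $\varepsilon$-approximation in common with $A$.

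By (3.2), the residual $r=r_{k+1}$ satisfies $\|r\|\ge\varepsilon$. Put

$$w=A^Tr\neq0,\qquad H=H_w,\qquad B=HAH\in F .$$

By (3.1), $w$ is orthogonal to $b,Ab,\dots,A^kb$, so $H$ fixes these vectors. Thus $B^ib=HA^iHb=A^ib$ for $i\le k$, and $B\in V_k(A)$.

If $x$ is an $\varepsilon$-approximation for $A$, then (3.1) and the Cauchy–Schwarz inequality give

$$(w,x)=(r,b)-(r,b-Ax)>\|r\|^2-\varepsilon\|r\|\ge0. \tag{4.1}$$

If $x$ is an $\varepsilon$-approximation for $B$, then $Hx$ is one for $A$, since $b-AHx=H(b-Bx)$. In that case (4.1) gives $(w,x)=-(w,Hx)<0$. So no $x$ serves both matrices.

(ii) The class $F=\{A:A^2=I\}$ is orthogonally invariant. In this class the exact solution $A^{-1}b=Ab$ is part of $N_1(A,b)$, so $k(A)=1$ for every $A\in F$.

For $A=I$ we have $r_1=0$, and $a=0$. Now let $A$ interchange $b$ with a unit vector orthogonal to $b$, and fix all vectors orthogonal to both. Then $r_1=b$ and $r_2=0$. Hence $k(\phi^{mr},A)=2$, and $a=-1$. ∎

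The rest of the paper is not needed for Theorem 4.1. We first note a consequence of the fact that $B$ was chosen without reference to a competing algorithm.

**Corollary 4.1**

Let $F$ be orthogonally invariant, $A\in F$, and $1\le k\le k(\phi^{mr},A)-2$. There is a matrix $B\in V_k(A)$ with the following property. Any random answer whose distribution depends only on the information $N_k$ is an $\varepsilon$-approximation with probability at most $1/2$ for at least one of $A$ and $B$.

**Proof**

Take $B$ as above. The answer has the same distribution for both matrices, and their sets of $\varepsilon$-approximations are disjoint. ∎

**Remark 4.1**

Traub and Woźniakowski [80] obtain both values of $a$ in the class of symmetric positive definite matrices with condition number at most $M>1$, for $n=2$ and $\varepsilon\le(M-1)/(M+1)$. The idea of (ii), that a quadratic relation determines the solution, also covers this class. It works for the same $\varepsilon$ and every $n\ge2$.

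Again $A=I$ gives $a=0$. Next take a unit vector $v$ with $(v,b)^2=1/(M+1)$, and let $A=I+(M-1)vv^T$. Then

$$(Ab,b)=\frac{2M}{M+1},\qquad \|Ab\|^2=M,\qquad \|r_1\|^2=1-\frac{(Ab,b)^2}{\|Ab\|^2}=\Big(\frac{M-1}{M+1}\Big)^2 ,$$

so $k(\phi^{mr},A)\ge2$. Let $B\in V_1(A)$ have smallest eigenvalue $t$. The matrix $C=(B-tI)(MtI-B)$ is positive semidefinite, while $Bb=Ab$ gives $(Cb,b)=-M(t-1)^2$. Hence $t=1$ and $Cb=0$, that is,

$$B^{-1}b=\big((M+1)b-Ab\big)/M .$$

Thus $k(A)=1$ and $a=-1$. This is the familiar argument for the case of equality in the Kantorovich inequality. ∎

## 5. GENERALIZED CRITERIA

Fix $p\ge0$. If $p$ is not an integer, assume that all matrices of $F$ are symmetric positive definite. In this section we replace (2.1) by

$$\|A^{p-1}b-A^px\|<\varepsilon\,\|A^{p-1}b\|, \tag{5.1}$$

and define the indices accordingly. Write $K_{k+1}$ for the span of $b,Ab,\dots,A^kb$. Let $m(A)$ be the least $k\geq1$ such that each matrix of $V_k(A)$ has an $\varepsilon$-approximation in $K_{k+1}$. The following bound is Theorem 7.1 of Traub and Woźniakowski [80].

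**Theorem 5.1**

Let $p$ and $F$ be as above, with $F$ orthogonally invariant. Under criterion (5.1), $k(A)\ge m(A)$ for every $A\in F$.

**Proof**

Let $1\le k<m(A)$. We show that no vector is an $\varepsilon$-approximation for all matrices of $V_k(A)$. One of these matrices has no $\varepsilon$-approximation in $K_{k+1}$. Since they all share $V_k$ and $K_{k+1}$, we may call it $A$.

Let $d=A^{p-1}b$, and let $r$ be the component of $d$ orthogonal to $A^pK_{k+1}$. Then $\|r\|\ge\varepsilon\|d\|>0$ and $(r,d)=\|r\|^2$. The vector $w=(A^p)^Tr$ is nonzero and orthogonal to $K_{k+1}$. As before, with $H=H_w$, the matrix $B=HAH$ belongs to $V_k(A)$.

Every $\varepsilon$-approximation $x$ for $A$ satisfies

$$(w,x)=(r,d)-(r,d-A^px)>\|r\|^2-\varepsilon\|d\|\,\|r\|\ge0 .$$

Moreover $B^p=HA^pH$ and $B^{p-1}b=Hd$. So if $x$ is an $\varepsilon$-approximation for $B$, then $Hx$ is one for $A$, and $(w,x)<0$. No $x$ serves both matrices. ∎

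**Remark 5.1**

Under the same assumptions, suppose that for some integer $s\ge0$ and all $k$, an algorithm $\phi$ obtains from $N_{k+s}$ the vector of $K_{k+1}$ minimizing the left side of (5.1). Since $V_{k+s}(A)\subset V_k(A)$,

$$k(\phi,A)\le m(A)+s\le k(A)+s .$$

For positive definite classes and $p=1/2$, this applies to the conjugate gradient algorithm with $s=1$. ∎

## 6. COMPARISON WITH EARLIER PROOFS

We begin with what is borrowed. The observation that a reflection fixing $b,\dots,A^kb$ turns $A$ into an indistinguishable matrix is due to Traub and Woźniakowski. Lower bounds from two indistinguishable inputs are standard, and so is the use of a least squares residual to define a separating hyperplane. The contribution here is to combine these through the choice $w=A^Tr$, which we have not seen used for this theorem.

The original proof of part (i) takes the answer $x$ of an arbitrary algorithm and proceeds as follows.

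1. It writes $x=z_1+z_2$, with $z_1\in K_{k+1}$ and $z_2$ orthogonal to $K_{k+1}$.
2. It reflects along $z_2$, with a separate convention when $z_2=0$.
3. It expresses the residual for the reflected matrix through $z_1$ and $z_2$.
4. It averages two residuals to show that $z_1$ is an $\varepsilon$-approximation.
5. It compares $z_1$ with the mr iterate.

Parlett's version uses the same decomposition and the same reflection. In Section 4 there is no decomposition, no degenerate case, no averaging and no intermediate approximation $z_1$. The only estimate is (4.1). One matrix $B$ defeats all algorithms at once, which is why Corollary 4.1 needs no further work. The earlier proofs of (i) were already short, so the saving in length for this part is modest.

The saving is larger for part (ii). Traub and Woźniakowski [80] compute the eigenvalues of a family of $2\times2$ matrices and minimize the condition number over the family. The example in Traub and Woźniakowski [84], discussed by Parlett [92, Section 4.4], rests on the exact indices of the Chebyshev and mr algorithms. Our example needs only $A^{-1}b=Ab$, and it works for all $n\ge2$ and $\varepsilon\in(0,1]$. The interchange matrix itself is the smallest case of the well-known cyclic shift on which the mr algorithm stagnates; see the proof of Theorem 5.1 in Traub and Woźniakowski [80].

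## 7. OPEN PROBLEMS

Our argument leaves two questions unanswered. First, it does not decide between $a=0$ and $a=-1$ for a given class and matrix. A convenient criterion would be of interest.

Second, Corollary 4.1 allows randomness only in the answer. An algorithm which multiplies by a random vector can in general tell $A$ from $B$. We do not know whether an equally short argument gives a bound for each individual matrix in that model.
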